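# Certifying and Improving Myopic Co-Optimization under Net Energy Metering: From Polynomial Time to the Counting Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Scheduling a battery together with flexible demand under net energy metering is a stochastic dynamic program. The myopic co-optimization (MCO) of Alahmed, Tong, and Zhao solves it in linear time when no schedule can reach a state-of-charge limit. We determine how far this result extends, for quadratic utilities and finite-state Markov renewables.

First, suppose that in every interval demand responds to price over the whole range between the export and retail rates. We give a necessary and sufficient condition for MCO to be optimal, checkable in polynomial time. Without this assumption, the same question is PP-hard.

Second, fix $k$ and let demand be flexible in at most $k$ intervals besides the first and last. Evaluating the first decision to a tolerance written in binary is then polynomial-time Turing equivalent to level $k+1$ of the counting hierarchy. The lower bound uses exponentially small tolerances. It holds even when the initial charge misses the known sufficient condition by an arbitrarily small fraction of one interval's discharge limit.

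**Index Terms**—Battery storage, computational complexity, counting hierarchy, flexible demand, myopic policies, net energy metering.

## I. Introduction

A household with rooftop generation can absorb a surplus by charging a battery, consuming more, or exporting. Under net energy metering (NEM), exports earn less than imports cost, so these behind-the-meter (BTM) distributed energy resources (DER) should be scheduled jointly.

Alahmed, Tong, and Zhao [1] value stored energy at a fixed salvage rate and optimize one interval at a time. Their MCO policy has a closed form. They prove it optimal when the battery can neither fill nor empty within the horizon. They also observe that it is sometimes optimal when the state-of-charge (SoC) limits bind, and they state without proof that the general problem has no linear-complexity solution.

This leaves two questions. Can one recognize every instance on which MCO is optimal? How hard is an optimal decision on the other instances? The answers depend on demand flexibility in opposite ways.

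### A. Related Work

Extensions of MCO cover electric vehicles [2], energy communities [3], and demand charges [4]. Their optimality guarantees also require the SoC limits to be inactive or relaxed. Sufficient conditions for myopic optimality have a long history in inventory theory [5]. Our test uses standard shadow-price conditions, developed for storage in [6]. The new step reduces the exponentially many states at which they must hold to polynomially many.

The closest hardness result is due to Halman, Nannicini, and Orlin [7]. They prove that stochastic storage management is #P-hard when buying and selling prices differ. Related #P-hardness results concern single-item inventory [8] and the first action of a scalar convex dynamic program [9, Prop. 5.1]. Dyer and Stougie [10] prove PSPACE-hardness for multistage programs whose distributions depend on decisions, a feature absent here.

Our case $k=0$ is a decision counterpart of [7]–[9], and it borrows the idea of counting through sums of two-valued random variables. Every $k\ge1$ gives a stronger lower bound unless the counting hierarchy collapses, and each has a matching upper bound. We know of no earlier classification of this kind for storage.

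Three other ideas have precedents. Threshold policies for inflexible demand appear in [11]. Operating on all entries of an exponentially long table at once is the idea of vector machines [12]. Our clamps imitate diode limiters, following the correspondence between convex programs and electrical networks [13].

### B. Summary of Results and Contributions

All results concern quadratic utilities, an explicitly given finite Markov chain of renewables, and rational data.

1. If demand is price-responsive in every interval, the optimality of MCO can be decided exactly in polynomial time (Theorem 1). Battery losses, power limits, time-varying rates, and any number of devices are allowed.
2. With $k$ flexible intervals strictly inside the horizon, evaluating the first decision at high precision captures exactly level $k+1$ of the counting hierarchy, under Turing reductions (Theorems 2 and 3).
3. The hard instances lie arbitrarily close to the sufficient condition of [1]. They also show that the responsiveness assumption in Theorem 1 cannot be dropped unless $\mathrm P=\mathrm{PP}$ (Corollary 1).

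### C. Mathematical Notations and Paper Organization

We write $[x]^+=\max\{x,0\}$ and $[x]^-=\max\{-x,0\}$. The superdifferential of a concave function, or the subdifferential of a convex one, is denoted by $\partial$. A bound on the *slope* of a function over an interval is a bound on all its difference quotients there.

The counting hierarchy is defined by $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{j+1}\mathrm P=\mathrm{PP}^{\mathrm C_j\mathrm P}$. Its first level, PP, is Turing equivalent to #P.

Sec. II gives the model, Sec. III the results, and Sec. IV their interpretation. Sec. V concludes. All proofs are in Appendix B.

## II. Co-optimization Problem Formulation

### A. BTM DER and Tariff Models

We use the model of [1], with intervals $t=0,\dots,T-1$ and all data encoded in binary.

*a) Renewable:* Generation $g_t>0$ is a possibly time-inhomogeneous Markov chain with at most $G$ values per interval. It is observed before the decision in interval $t$, and $g_0$ is given.

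*b) Battery storage:* The control $e_t\in[-\underline e,\overline e]$ changes the SoC $s_t\in[0,B]$ by the *move* $a_t=\tau[e_t]^+-[e_t]^-/\rho$. Here $B,\underline e,\overline e>0$ and $\tau,\rho\in(0,1]$. Moves lie in $[-\underline a,\overline a]:=[-\underline e/\rho,\tau\overline e]$.

*c) Tariff:* Net consumption $z$ costs $P_t(z)=\pi_t^+[z]^+-\pi_t^-[z]^-$, where $0\le\pi_t^-<\pi_t^+$. Energy left at the end is worth $\gamma$ per unit, with
$$\max_t\pi_t^-/\tau\le\gamma\le\rho\min_t\pi_t^+ .$$

*d) Demand:* Device $i\in\{1,\dots,K\}$ has utility $U_{ti}(d)=\alpha_{ti}d-\beta_{ti}d^2/2$ with $\beta_{ti}>0$, nondecreasing on its domain $[0,\bar d_{ti}]$. Aggregate demand at price $p$ is
$$f_t(p)=\sum_i\min\big\{[\alpha_{ti}-p]^+/\beta_{ti},\ \bar d_{ti}\big\}.$$

Interval $t$ is **inflexible** if $f_t$ is constant on $[\pi_t^-,\pi_t^+]$, and **flexible** otherwise. It is **responsive** if $f_t$ is strictly decreasing on that range. One device whose consumption limits do not bind at these prices makes an interval responsive.

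### B. Consumption and Storage Co-optimization

The largest surplus obtainable from a local supply $y$ is
$$h_t(y)=\max_{\boldsymbol d}\Big\{\sum_iU_{ti}(d_i)-P_t\Big(\sum_id_i-y\Big)\Big\}.$$
A move $a\in[-\underline a,\overline a]$ therefore earns
$$r_t(a,g)=h_t\big(g-[a]^+/\tau+\rho[a]^-\big).$$
Set $r_t=-\infty$ for other moves. With $V_T(s,\cdot)=\gamma s$, Bellman's equation is
$$V_t(s,g)=\max_a\{r_t(a,g)+W_t(s+a,g)\},\tag{1}$$
where $W_t(s,g)=\mathbb E[V_{t+1}(s,g_{t+1})\mid g_t=g]$ for $s\in[0,B]$, and $W_t=-\infty$ elsewhere.

### C. Myopic Co-optimization

Let $a_t^\circ(g)$ be the projection of
$$\tau[g-f_t(\tau\gamma)]^+-[f_t(\gamma/\rho)-g]^+/\rho$$
onto $[-\underline a,\overline a]$. It maximizes $r_t(a,g)+\gamma a$. The next SoC and the move under MCO [1, Thm. 1] are
$$\Phi_t(s,g)=\min\{B,[s+a_t^\circ(g)]^+\},\qquad a_t^\dagger(s,g)=\Phi_t(s,g)-s.\tag{2}$$
Consumption is chosen optimally given this move. By [1, Thm. 2], MCO is optimal if
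$$B>2T\tau\overline e\quad\text{and}\quad T\underline e/\rho<s_0<B-T\tau\overline e.\tag{3}$$

## III. Limits of Myopic Co-optimization

### A. Optimality of MCO: a Necessary and Sufficient Condition

Call a state $(s,g)$ in interval $t$ *free* if $a_t^\dagger(s,g)=a_t^\circ(g)\notin\{-\underline a,0,\overline a\}$. Let
$$I_t(a,g)=-\partial_ar_t(a,g)$$
be the interval of prices $\lambda$ for which $a$ maximizes $r_t(a,g)+\lambda a$. Define $\mathcal N(0)=[0,\infty)$, $\mathcal N(B)=(-\infty,0]$, and $\mathcal N(s)=\{0\}$ otherwise. The test has two passes.

*Forward pass.* Start from $X_0=\{(s_0,g_0)\}$. For each $g$, consider the free states $(s,g)\in X_t$ and mark all except the lowest and highest as *skipped*. Then set
$$X_{t+1}=\{(\Phi_t(s,g),g'):\ (s,g)\in X_t\text{ is not skipped},\ \Pr(g'\mid g)>0\}.$$

*Backward pass.* Put $\Lambda_T\equiv\{\gamma\}$, and put $\Lambda_t=\{\gamma\}$ at skipped states. At every other state of $X_t$, with $s'=\Phi_t(s,g)$, compute
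$$\Lambda_t(s,g)=I_t(s'-s,g)\cap\Big(\mathbb E[\Lambda_{t+1}(s',g_{t+1})\mid g]+\mathcal N(s')\Big).\tag{4}$$
Sums and averages of intervals are taken endpoint by endpoint. Reject if an empty set appears, and accept otherwise.

**Theorem 1 (Exact optimality test).** *If every interval is responsive, MCO is optimal if and only if the test accepts. The test visits $O(G^2T^4)$ states and runs in polynomial time.*

*Proof.* See Appendix B.

### B. Complexity of an Optimal Decision

The loss from following MCO in the first interval and acting optimally afterwards is
$$\mathcal L=V_0(s_0,g_0)-r_0(a_0^\dagger,g_0)-W_0(s_0+a_0^\dagger,g_0).$$
Let $\mathrm{FIRST}_k$ be the following promise problem. The input is a rational $\zeta>0$ in binary and an instance with at most $k$ flexible intervals among $1,\dots,T-2$. The task is to distinguish $\mathcal L=0$ from $\mathcal L\ge\zeta$.

**Theorem 2 (Lower bound).** *For every fixed $k\ge0$ and rational $\eta\in(0,1)$, $\mathrm{FIRST}_k$ is $\mathrm C_{k+1}\mathrm P$-hard under polynomial-time many-one reductions. This holds under all of the following restrictions:*

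- *$K=1$, $\tau=\rho=1$, $\underline e=\overline e$, and $(\pi_t^-,\gamma,\pi_t^+)=(1,2,3)$;*
- *the $g_t$ are independent, and each is constant or uniform on two values;*
- *condition (3) is weakened only to*
$$B>2T\overline e\quad\text{and}\quad(T-\eta)\underline e<s_0<B-T\overline e.\tag{5}$$

*Proof.* See Appendix B.

Under (5), the battery can never fill, and it can empty only in the last interval. The reduction uses time-varying utilities and an exponentially small $\zeta$.

**Theorem 3 (Matching upper bound).** *Fix $k\ge0$. On instances with at most $k$ flexible intervals among $1,\dots,T-2$, a polynomial-time algorithm with a $\mathrm C_{k+1}\mathrm P$ oracle computes $V_0(s_0,g_0)$ and $\mathcal L$ to any additive tolerance given in binary. It also finds a first move whose loss is within that tolerance.*

*Proof.* See Appendix B.

**Corollary 1.**

1. *$\mathrm{FIRST}_k$ is polynomial-time Turing equivalent to $\mathrm C_{k+1}\mathrm P$. If $\mathrm{FIRST}_{k+1}$ reduces to $\mathrm{FIRST}_k$ for some $k$, the counting hierarchy collapses.*
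2. *Unless $\mathrm P=\mathrm{PP}$, for no $\eta>0$ does a polynomial-time algorithm find an optimal first move on all lossless instances satisfying (5).*
3. *Without the responsiveness assumption, deciding whether MCO is optimal is PP-hard.*

*Proof.* See Appendix B.

## IV. Solution Structure and Insights

*1) Why responsiveness makes certification easy:* If a free move is optimal, the marginal value of stored energy equals $\gamma$. Two such moves at different SoCs force the value function to be affine between them. The intermediate states then need no examination. Every other move either ends at an SoC limit or has one of three sizes, so those moves create few new states. With inflexible demand, a move of arbitrary size can be compatible with a whole range of marginal values, and this argument fails.

*2) Why flexibility makes optimization hard:* An optimal decision in an inflexible interval depends on a few thresholds, which can be computed once. A decision in a flexible interval depends on the entire marginal value curve, which may have exponentially many pieces. The reduction stores a truth table in these pieces. Random renewables add table entries. One flexible interval then makes the local slopes nearly equal, which allows the results to be added again.

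*3) An exact condition must involve the probabilities:* Take a lossless battery with $\underline e=\overline e\ge B$, flat rates, $\gamma=(\pi^++\pi^-)/2$, responsive demand, independent renewables, and even $T$. In odd intervals, let $g_t\le f_t(\pi^+)-B$ with probability $\omega$, and $g_t\ge f_t(\pi^-)+B$ otherwise.

All marginal values lie in $[\pi^-,\pi^+]$, so MCO is right to empty or fill the battery in odd intervals. For even $t$, the slope of $W_t$ is therefore $\omega\pi^++(1-\omega)\pi^-$. If $\omega=1/2$, MCO is optimal however long the horizon is, although a limit binds in every second interval. If $\omega\ne1/2$, any free move in an even interval that ends inside $(0,B)$ is suboptimal.

## V. Conclusion

For quadratic utilities, finite-state renewables, and responsive demand, the sufficient condition of [1] can be replaced by an exact polynomial-time test. Exact scheduling is already hard under an arbitrarily small relaxation of that condition. At high precision, each flexible interval inside the horizon adds one level of the counting hierarchy.

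The results have limitations. The test needs the law of the renewables, and its running time is polynomial rather than linear. The hard instances have elasticities and renewable amplitudes with exponentially large ratios. They do not exclude good approximations at practical tolerances, and they are consistent with the small gaps reported in [1].

## Appendix A: Nomenclature

| Symbol | Meaning |
|---|---|
| $a_t^\circ,\ a_t^\dagger,\ \Phi_t$ | MCO move before SoC clipping, MCO move, and next SoC |
| $f_t,\ h_t,\ r_t$ | Aggregate demand, surplus from local supply, and reward of a move |
| $V_t,\ W_t$ | Value before and after the decision in interval $t$ |
| $I_t,\ \Lambda_t$ | Prices supporting a move, and marginal values computed by the test |
| $\mathcal L,\ \zeta$ | Loss of the first MCO move, and tolerance |

## Appendix B: Preliminaries and Proofs

### A. Preliminary: Optimality Conditions

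Since $P_t(z)=\max_{p\in[\pi_t^-,\pi_t^+]}pz$, the minimax theorem gives
$$h_t(y)=\min_{p\in[\pi_t^-,\pi_t^+]}\Big\{py+\sum_i\max_{d_i}\big(U_{ti}(d_i)-pd_i\big)\Big\}.$$
The minimizers form $\partial h_t(y)$, and the expression in braces has derivative $y-f_t(p)$ in $p$.

Thus $h_t$ is concave, nondecreasing, and piecewise quadratic with $O(K)$ rational pieces. It is differentiable in a responsive interval and has two linear pieces in an inflexible one. It follows that $r_t$, $V_t$, and $W_t$ are concave. At a free state of a responsive interval, $I_t(a_t^\dagger,g)=\{\gamma\}$.

The interval $[0,B]$ lies in the interior of the domain of $V_t(\cdot,g)$. The sum and convolution rules of convex analysis give two facts for $s\in[0,B]$. First,
$$\partial W_t(s,g)=\mathbb E[\partial V_{t+1}(s,g_{t+1})\mid g]+\mathcal N(s).\tag{6}$$
Second, a feasible move $a$ is optimal in (1) if and only if $I_t(a,g)\cap\partial W_t(s+a,g)\ne\emptyset$. In that case,
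$$\partial V_t(s,g)=I_t(a,g)\cap\partial W_t(s+a,g).\tag{7}$$

MCO is *optimal from* a state when its expected remaining reward equals the value function there. Equivalently, its move is optimal at that state and at every later state it reaches with positive probability.

### B. Proof of Theorem 1

**Lemma 1 (Interpolation).** *Let $0\le s^-\le s^+\le B$. Suppose MCO is optimal from $(s^-,g)$ and $(s^+,g)$ in interval $t$, and $V_t(\cdot,g)$ is affine on $[s^-,s^+]$. Then MCO is optimal from $(s,g)$ for every $s\in[s^-,s^+]$.*

*Proof.* We use backward induction. The cases $t=T$ and $s^-=s^+$ are trivial.

Let $\lambda$ be the slope of $V_t$ on $[s^-,s^+]$. Let $a^\pm$ and $y^\pm$ be the MCO moves and next SoCs at $s^\pm$. By (7), $\lambda$ lies in $I_t(a^\pm,g)$ and in $\partial W_t(y^\pm,g)$.

By (2), the MCO move $a$ at $s$ lies in $[a^+,a^-]$, and the next SoC $y$ lies in $[y^-,y^+]$. Concavity gives $\lambda\in I_t(a,g)\cap\partial W_t(y,g)$, so $a$ is optimal.

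Also, $W_t(\cdot,g)$ is affine on $[y^-,y^+]$. An average of concave functions is affine only if every function with positive weight is affine. Hence $V_{t+1}(\cdot,g')$ is affine there for each possible $g'$. MCO is optimal from $(y^\pm,g')$, so by induction it is optimal from $(y,g')$. ∎

*Necessity.* Suppose MCO is optimal. It reaches each state of each $X_t$ with positive probability, so its move is optimal there. We show by backward induction that $\Lambda_t=\partial V_t$ on $X_t$.

At a skipped state, (7) makes $\partial V_t$ a nonempty subset of $\{\gamma\}$. At any other state, the claim follows from (4), (6), and (7). No empty set appears.

*Sufficiency.* Suppose the test accepts. We show by backward induction that MCO is optimal from every state of $X_t$ and that $\Lambda_t=\partial V_t$ there.

The successors of an unskipped state lie in $X_{t+1}$. By induction and (6), the nonempty set (4) is the intersection in (7). Both claims follow for that state.

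A skipped state lies between two unskipped free states with the same $g$. At both of them $\partial V_t=\{\gamma\}$, so $V_t(\cdot,g)$ is affine with slope $\gamma$ between them. Lemma 1 completes the induction.

*Running time.* Call $s_0$, $0$, $B$, and the next SoCs of unskipped free states *anchors*. There are at most $2GT+3$ anchors. At a state that is not free, the move either belongs to $\{-\underline a,0,\overline a\}$ or ends at $0$ or $B$.

Every SoC in $X_t$ is therefore an anchor plus $i\overline a-j\underline a$, with $0\le i,j\le T$. Hence $|X_t|=O(G^2T^3)$.

The SoCs, $\gamma$, and the finite endpoints of the sets $I_t$ have a common denominator of polynomial length. Each backward step multiplies it by at most a common denominator of the transition probabilities. All numbers thus have polynomial length. ∎

### C. Preliminary: Computing with Marginal Values

A *profile with bound $L$* is a continuous nondecreasing function $F:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-L]$ and $1$ on $[L,\infty)$. We start from the ramp
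$$\phi(x)=\min\{1,[x+1]^+/2\}$$
and use two operations.

- A **coin** of weight $w\ge0$ replaces $F(x)$ by $\frac12F(x)+\frac12F(x-w)$.
- A **shear** of size $R>0$ replaces $F$ by the function $\tilde F$ defined by $\tilde F(x+RF(x))=F(x)$.

Both produce profiles, with the bound increased by at most $w$ or $R$. Appendix B-D realizes coins by inflexible intervals and shears by flexible ones.

A *sumset* is a multiset $\{a_0+\sum_{i=1}^{l}\xi_ia_i:\xi\in\{0,1\}^l\}$, described by its rational generators. A *list* is a multiset union of explicitly given sumsets. In particular, $2^l$ copies of one number form a sumset.

**Lemma 2 (Mixing).** *Given $L,H>0$ and lists $A_1,\dots,A_J$, one can compute in polynomial time a sequence of coins and rationals $\kappa>0$, $p_j$, $c_j$ with the following property. The coins turn any profile $F$ with bound $L$ into a profile $\hat F$ satisfying*
$$\hat F(p_j+x)=c_j+\kappa\sum_{a\in A_j}F(x+a)\qquad(|x|\le H,\ 1\le j\le J).\tag{8}$$

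*Proof.* First suppose the lists are written out, with $m$ elements in total, each of absolute value at most $a^*$. Put $Z=\lceil L+H+a^*\rceil$ and $p_j=(J+j)Z$. For each $j$ and each $a\in A_j$, use a coin of weight $p_j-a$.

Then $\hat F(p_j+x)$ is the average of $F(p_j+x-w)$ over the total weights $w$ of all $2^m$ subsets of coins. The contributions are as follows.

- The empty subset and the singletons from $A_i$ with $i<j$ contribute $1$.
- A singleton $a\in A_j$ contributes $F(x+a)$.
- Singletons from $A_i$ with $i>j$ contribute $0$.
- Larger subsets have $w\ge2(J+1)Z-2a^*$, while $p_j\le2JZ$. They contribute $0$.

This proves (8), with $\kappa=2^{-m}$ and $c_j=\kappa(1+\sum_{i<j}|A_i|)$.

For general lists, apply this construction in rounds, keeping one window for each sumset. Let $l$ bound the number of generators after $a_0$, and let $D$ bound their absolute values.

Round $0$ uses the singletons $\{a_0\}$ and window radius $H+lD$. Round $i=1,\dots,l$ uses radius $H+(l-i)D$. In that round, a sumset whose window is centered at $p$ uses $\{p,p+a_i\}$, or $\{p\}$ if its generators are exhausted.

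By induction, after round $i$ each window satisfies (8) for the sumset generated by $a_0,\dots,a_i$, with a common factor $\kappa$. A final round uses, for each $A_j$, the centers of its constituent sumsets.

Each round multiplies the magnitudes involved by at most a polynomial factor and adds polynomially many bits to $\kappa$ and the $c_j$. The construction is therefore polynomial. ∎

**The source problem.** We use the following characterization [14], [15]. For fixed $k$, it is $\mathrm C_{k+1}\mathrm P$-complete to evaluate
$$\mathsf Q_{k+1}\xi_{k+1}\cdots\mathsf Q_1\xi_1\ [\,\mathcal C(\xi_1,\dots,\xi_{k+1})=1\,].\tag{9}$$
Here $\mathcal C$ is a Boolean circuit and $\xi_i\in\{0,1\}^{n_i}$. The quantifier $\mathsf Q_i$ means "for at least $\theta_i$ values of," where $1\le\theta_i\le2^{n_i}$.

We may replace the circuit by one equation $\ell=0$, where $\ell$ is affine with integer coefficients. To see this, write $\mathcal C$ with NAND gates. For bits $u,v,z$, the relation $z=\mathrm{NAND}(u,v)$ holds exactly when $u+v+2z-w-2=0$ for some bit $w$, and that bit is unique. Add the equation $z_{\rm out}-1=0$.

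All left sides have absolute value at most $3$. Their sum with weights $1,4,4^2,\dots$ therefore vanishes only if each vanishes. Appending the new bits to $\xi_1$ preserves the number of solutions, so $\theta_1$ is unchanged.

Let $n$ be the resulting total number of bits, and fix $\delta=2^{-n-5}$.

**Stored tables.** A profile $F$ *stores* $b\in\{-1,1\}^Y$ if we have computed rationals $p,q,\lambda,\nu$, positive rationals $\Pi,m,\sigma$, and $\varepsilon\in(0,1/4]$ such that the following hold for $y=0,\dots,Y-1$.

- **(a)** The function $D_y(x):=F(p+y\Pi+x)-\lambda-ym$ has slope at least $\sigma$ on $[-2\varepsilon,2\varepsilon]$. It has a zero $z_y$ with $-b_yz_y\in[\varepsilon,(1+\delta)\varepsilon]$.
- **(b)** The function $C_y(x):=F(q+y\Pi+x)-\nu-ym$ vanishes on $[-1,1]$. It has slope at least $\sigma$ on $[-2,-1]$ and on $[1,2]$.

The location of $z_y$ encodes $b_y$. The functions $C_y$ supply clamps, which are used as follows.

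**Lemma 3 (Clamping).** *Let $b\in\{-1,1\}$, and let $S,\Psi$ be continuous on $[-2\varepsilon,2\varepsilon]$. Suppose $0<bS\le\bar S$ throughout. Suppose $\Psi$ vanishes on $[-\varepsilon,\varepsilon]$ and has slope at least $\bar S/(\delta\varepsilon)$ on each remaining side. Then $S+\Psi$ has a zero $z$ with $-bz\in[\varepsilon,(1+\delta)\varepsilon]$.*

*Proof.* The function $b(S+\Psi)$ is positive at $-b\varepsilon$ and nonpositive at $-b(1+\delta)\varepsilon$. ∎

**Lemma 4 (First quantifier).** *Index $(\xi_2,\dots,\xi_{k+1})$ by a binary number $y$, with $\xi_2$ most significant. Let $j(y)=\#\{\xi_1:\ell(\xi_1,y)=0\}$, and let $b_y=1$ exactly when $j(y)\ge\theta_1$. A polynomial-time computable sequence of coins turns $\phi$ into a profile storing $b$.*

*Proof.* Put $M=2^{n_1}$, $N=8M/\delta$, $\varepsilon=1/4$, and $m_0=2M+2N+1$. Define
$$\begin{aligned}\Gamma_y(x)={}&\sum_{\xi_1}\big[\phi(x+2+4\ell(\xi_1,y))+\phi(x+2-4\ell(\xi_1,y))\big]\\&+\phi(x)+N\big[\phi(x-\tfrac54)+\phi(x+\tfrac54)\big],\\ \Gamma^*(x)={}&\phi(x+2)+(m_0-1)\phi(x-2).\end{aligned}$$
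Each is a sum of $m_0$ ramps.

For $|x|\le1/2$, the bracket indexed by $\xi_1$ equals $2$ if $\ell=0$ and $1$ otherwise. Hence
$$\Gamma_y(x)-(M+N+\theta_1)=\underbrace{j(y)-\theta_1+\tfrac12+\tfrac x2}_{S(x)}+\underbrace{\tfrac N2\big([x-\varepsilon]^+-[x+\varepsilon]^-\big)}_{\Psi(x)}.$$
Here $0<b_yS\le M$ and $N/2=M/(\delta\varepsilon)$, so Lemma 3 applies. The sum has slope at least $1/2$. The function $\Gamma^*-1$ vanishes on $[-1,1]$ and has slope at least $1/2$ on the two adjacent unit intervals.

Let $\ell^*$ be the sum of the absolute values of the coefficients of $\ell$, including its constant term. Put $\Pi=4\ell^*+5$. For $|x|\le2$, every term with $y'\ne y$ below equals $0$ or $m_0$, so
$$\sum_{y'}\Gamma_{y'}(y\Pi+x-y'\Pi)=ym_0+\Gamma_y(x).$$
The same identity holds for $\Gamma^*$.

The shifts of $\phi$ in $\sum_{y'}\Gamma_{y'}(\cdot-y'\Pi)$ form a list, because $\ell$ and $y'$ are affine in the bits and $M,N$ are powers of two. So do the shifts in $\sum_{y'}\Gamma^*(\cdot-y'\Pi)$.

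Apply Lemma 2 to these two lists with $H=Y\Pi+2$, where $Y=2^{n-n_1}$. Conditions (a) and (b) hold with
$$p=p_1,\quad q=p_2,\quad\lambda=c_1+\kappa(M+N+\theta_1),\quad\nu=c_2+\kappa,\quad m=\kappa m_0,\quad\sigma=\kappa/2.$$
∎

**Lemma 5 (One more quantifier).** *Let $F$ store a table $b$ of length $MY'$, where $M\le2^n$ is a power of two. Let $1\le\theta\le M$. For $y<Y'$, define $b'_y=1$ exactly when at least $\theta$ of the entries $b_{y+iY'}$, $0\le i<M$, equal $1$. One shear followed by coins, all computable in polynomial time, produces a profile storing $b'$.*

*Proof. Step 1: equalize the slopes.* Apply a shear of size $R=1/(\delta\sigma)$. Replace $(p,q,\Pi)$ by $(p+R\lambda,\ q+R\nu,\ \Pi+Rm)$. The new local functions satisfy
$$\tilde D_y(x+RD_y(x))=D_y(x),\qquad\tilde C_y(x+RC_y(x))=C_y(x).$$
These changes of variable fix the zeros. They map each interval in (a) and (b) onto an interval containing it.

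A difference quotient $u\ge\sigma$ becomes $u/(1+Ru)$. This lies in $[\tilde\sigma,(1+\delta)\tilde\sigma]$, where $\tilde\sigma=1/((1+\delta)R)$. The new profile thus stores $b$, and its slopes in (a) are nearly equal.

Drop the tildes. For $|x|\le2\varepsilon$, we now have
$$\big|D_y(x)/\sigma-(x+\varepsilon b_y)\big|\le\delta|x-z_y|+\delta\varepsilon\le5\delta\varepsilon.\tag{10}$$

*Step 2: add and clamp.* Put
$$\varepsilon'=\frac{\varepsilon}{4M},\qquad x^*=\frac{\varepsilon(M-2\theta+1)}M,\qquad N=\frac{8M^2}\delta.$$
For $|x|\le2\varepsilon'$, define
$$S_y(x)=\frac1\sigma\sum_{i<M}D_{y+iY'}(x^*+x),\qquad\Psi_y(x)=\frac N\sigma\big[C_y(x+1-\varepsilon')+C_y(x-1+\varepsilon')\big].$$
Since $|x^*+x|\le\varepsilon$, (10) applies. If $j$ of the $M$ entries equal $1$, then
$$|S_y(x)-\varepsilon(2j-2\theta+1)|\le M|x|+5\delta M\varepsilon<\tfrac34\varepsilon.$$
The odd integer $2j-2\theta+1$ has sign $b'_y$ and absolute value at most $2M-1$. Hence $0<b'_yS_y\le2M\varepsilon$.

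By (b), $\Psi_y$ vanishes on $[-\varepsilon',\varepsilon']$. On each side it has slope at least $N=2M\varepsilon/(\delta\varepsilon')$. Lemma 3 gives $S_y+\Psi_y$ a zero in the position required for $b'_y$. The slope of $S_y+\Psi_y$ is at least $M$.

*Step 3: realize the sum.* Let $A_1$ consist of the numbers $p+x^*+iY'\Pi$ for $i<M$, together with $N$ copies each of $q+1-\varepsilon'$ and $q-1+\varepsilon'$. Let $A_2$ consist of $M+2N$ copies of $q$. Both are lists.

Apply Lemma 2 with $H=Y'\Pi+2$. Keep $\Pi$, take $p'=p_1$ and $q'=p_2$, and set
$$\begin{aligned}m'&=\kappa(M+2N)m,\qquad\nu'=c_2+\kappa(M+2N)\nu,\\ \lambda'&=c_1+\kappa\big[M\lambda+mY'M(M-1)/2+2N\nu\big].\end{aligned}$$
By (8), the new local functions are $\kappa\sigma(S_y+\Psi_y)$ and $\kappa(M+2N)C_y$. They satisfy (a) and (b) with $\varepsilon'$ and $\sigma'=\kappa M\sigma$. ∎

### D. Proof of Theorem 2

Apply Lemma 4 once and Lemma 5 $k$ times. This gives polynomially many operations, exactly $k$ of them shears. They turn $\phi$ into a profile $F$ storing a single entry, which equals $1$ exactly when (9) is true.

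By (a), $F$ takes values on both sides of $\lambda$, so $0<\lambda<1$. Condition (a) also gives
$$\begin{aligned}\text{(9) false}&\ \Longrightarrow\ F(p)<\lambda,\\ \text{(9) true}&\ \Longrightarrow\ F(p+v)\ge\lambda+\sigma(v+\varepsilon)\quad\text{for }v\in[-\varepsilon,0].\end{aligned}\tag{11}$$

*Part I (the instance).* Let $T-2$ be the number of operations. Assign them, in order of application, to intervals $T-2,T-3,\dots,1$. Let $Z$ equal $2+|p|+1/\sigma$ plus the sum of all coin weights and shear sizes. Set
$$E=(T+1)Z/\eta,\qquad\underline e=\overline e=E+Z,\qquad B=3T\overline e,\qquad s_0=TE-1-p.$$
Then $0<T\underline e-s_0\le(T+1)Z<\eta\underline e$, so (5) holds.

Use the rates and efficiencies in the theorem. The single device has limit $\bar d=E+1$ and marginal utility
$$U_t'(d)=\mu_t+(\bar d-d)/R_t.$$
The parameters are listed below, where the $\chi_t$ are independent fair bits.

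| Interval | $\mu_t$ | $R_t$ | $g_t$ |
|---|---|---|---|
| $t=0$ | $2+\lambda$ | $1/\sigma$ | $1$ |
| coin of weight $w$ | $3$ | $1$ | $1+w\chi_t$ |
| shear of size $R$ | $2$ | $R$ | $1$ |
| $t=T-1$ | $2$ | $2$ | $1$ |

In a coin interval, $f_t=\bar d$ on $[1,3]$. Exactly $k$ of the intervals $1,\dots,T-2$ are therefore flexible.

Write $v_t=g_t-e_t-\bar d$, and define the deficit $x_t=(T-t)E-1-s_t$. Then
$$x_0=p,\qquad x_{t+1}=x_t-(g_t-1)+v_t,$$
and $s_T\ge0$ is equivalent to $x_T\le-1$.

Up to a term independent of the policy, the total reward is $-\sum_tc_t(v_t)$, where
$$c_t(v)=h_t(\bar d)-h_t(\bar d+v)+2v.$$
Because $\bar d>R_t$, we have
$$c_t'(v)=1\quad(v>0),\qquad c_t'(v)=\max\{-1,\ 2-\mu_t+v/R_t\}\quad(v<0).\tag{12}$$

*Part II (a relaxation).* Drop the power limits and all SoC constraints except $s_T\ge0$. Let $J_t(x)$ be the minimum expected remaining cost at deficit $x$, before $g_t$ is observed. These functions are convex.

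In the last interval the best choice is $v=\min\{0,-1-x\}$, so $J_{T-1}'=\phi$. Now suppose $J_{t+1}'$ is a profile.

- In a coin interval, $c_t(v)=|v|$ and $0\le J_{t+1}'\le1$. Thus $v=0$ is optimal, and $J_t'$ is obtained from $J_{t+1}'$ by the coin.
- In a shear interval, write $x=x'+RJ_{t+1}'(x')$. By (12), the choice $v=x'-x\in[-R,0]$ satisfies $-J_{t+1}'(x+v)\in\partial c_t(v)$, so it is optimal. The convolution rule gives $J_t'(x)=J_{t+1}'(x')$, which is the shear.

Hence $J_1'=F$. The first decision minimizes
$$Q(v)=c_0(v)+J_1(p+v).$$
By (12), $Q$ has a minimizer in $[-1/\sigma,0]$.

*Part III (the relaxation is exact).* Take any $v_0\in[-1/\sigma-1,0]$ and continue with the policy of Part II. On every path, $|x_t|\le Z-1$ for $t\le T-1$, and $|e_t+E|\le Z$ in every interval.

Thus $e_t\in[-\underline e,0]$, and the SoC decreases from $s_0<B$ to $s_T\ge0$. All dropped constraints hold. So $Q$ gives the true cost of these first decisions, and $\min Q$ is the true optimum.

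Since $f_0(\gamma)=\bar d$, MCO chooses $e_0=-E$, that is, $v_0=0$. Therefore $\mathcal L=Q(0)-\min Q$.

*Part IV (the gap).* If (9) is false, (11) places $-F(p)$ in the interior of $\partial c_0(0)=[-\lambda,1]$. Then $0$ is the unique minimizer of $Q$, and $\mathcal L=0$.

If (9) is true, (11) and (12) give $Q'(v)\ge\sigma(2v+\varepsilon)$ on $[-\varepsilon,0)$. Integrating over $[-\varepsilon/2,0]$ gives
$$\mathcal L\ge\zeta:=\sigma\varepsilon^2/4.$$
This number and all the instance data are computable in polynomial time. ∎

### E. Proof of Theorem 3

*Part I (discretization).* Choose a rational mesh $\Delta$ such that $s_0$, $B$, $\underline a$, $\overline a$, and the first MCO move are multiples of $\Delta$. Require the same of every kink of $r_t(\cdot,g)$ in every inflexible interval. Restrict all moves to multiples of $\Delta$.

Given any policy starting at a lattice state, round its SoC trajectory down to the lattice. The result is nonanticipative. It respects the SoC and power limits because those limits are lattice points. Each move changes by at most $\Delta$.

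The restriction therefore changes the values at lattice states by at most
$$\big(T\max_t\pi_t^+/\tau+\gamma\big)\Delta.$$
A mesh of polynomial bit length makes this less than half the required tolerance.

It remains to solve the lattice problem exactly. Its post-decision values $\hat W_t(\cdot,g)$ are concave sequences, since averaging and max-convolution preserve concavity. The rewards are piecewise quadratic with polynomially many rational pieces. All probability-weighted path rewards thus have a computable common denominator of polynomial length, and we may treat them as integers.

*Part II (oracle levels).* Let $\mathcal F_j$ be the class of functions computable in polynomial time with a $\mathrm C_j\mathrm P$ oracle. The identity $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$ holds relative to every oracle. Consequently, summing an integer-valued $\mathcal F_j$ function over all strings of polynomial length gives a function in $\mathcal F_{j+1}$.

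We prove the following claim by induction on $j\ge0$: on inputs with at most $j$ flexible intervals among $t+1,\dots,T-2$, the value $\hat W_t(s,g)$ is computable in $\mathcal F_{j+1}$.

In each interval $u>t$, binary search finds an optimal move if we can decide whether raising a feasible move from $a$ to $a+\Delta$ is strictly profitable. There are three cases.

- If $u=T-1$, then $\hat W_u$ is linear, and the comparison takes polynomial time.
- If $u\le T-2$ is flexible, at most $j-1$ flexible intervals lie among $u+1,\dots,T-2$. By induction, the comparison is in $\mathcal F_j$. This case does not occur when $j=0$.
- If $u\le T-2$ is inflexible, $r_u(\cdot,g)$ has a constant slope $-\lambda$ on $[a,a+\Delta]$, where $\lambda\in\{\pi_u^\pm/\tau,\rho\pi_u^\pm\}$. Let $s^\sharp(u,g,\lambda)$ be the smallest lattice maximizer of $\hat W_u(y,g)-\lambda y$. By concavity, raising the move is strictly profitable exactly when $s+a<s^\sharp(u,g,\lambda)$.

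There are at most $4GT$ thresholds $s^\sharp$. Given those for intervals after $t$ as extra input, the reward of an optimal policy along one renewable path is computable in $\mathcal F_j$. Summing over paths, weighted by their probabilities, computes $\hat W_t$ in $\mathcal F_{j+1}$.

The thresholds can be computed in the order $u=T-2,\dots,t+1$. Each requires a binary search on $\hat W_u$, whose evaluation uses only thresholds for later intervals. This takes polynomially many successive calls to an $\mathcal F_{j+1}$ function, which proves the claim.

In particular, $\hat W_0\in\mathcal F_{k+1}$. One more binary search gives an optimal first lattice move and its value. Evaluating the MCO move then gives $\mathcal L$ within the required tolerance. ∎

### F. Proof of Corollary 1

1. The equivalence follows from Theorems 2 and 3. A reduction from $\mathrm{FIRST}_{k+1}$ to $\mathrm{FIRST}_k$ would give $\mathrm C_{k+2}\mathrm P\subseteq\mathrm P^{\mathrm C_{k+1}\mathrm P}$, and hence $\mathrm C_{k+3}\mathrm P=\mathrm C_{k+2}\mathrm P$.
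2. Use the construction of Theorem 2 with $k=0$, decreasing $\eta$ to a rational in $(0,1)$ if necessary. By Part IV, an optimal first decision has $v_0=0$ exactly when (9) is false.
3. For $k=0$, all intermediate intervals are coin intervals. MCO chooses $v_t=0$ in each of them, which is feasible and optimal by Parts II and III. It is always optimal in the last interval. MCO is therefore optimal exactly when (9) is false, and PP is closed under complement. ∎
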